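\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Gb}{\mathbb G}
\newcommand{\Db}{\mathbb D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\proj}{proj}

\title{Exponential Utility Maximization\\ with Jump Signals of Possibly Infinite Value}
\author{Claude}
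\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exponential utility maximization with a bounded claim for an investor who receives signals on impending jumps. Returns form a multidimensional L\'evy process with bounded jumps and a nondegenerate Brownian part. Positions lie in a closed convex set containing zero, in which no signal offers a scalable arbitrage. We do not assume that the jumps have finite variation, so the signal may have infinite value and the usual BSDE may lose its meaning. We cut off the signal, subtract a constant from the driver, and then remove the cut-off. We prove that the indifference prices of all bounded claims converge if and only if two deterministic conditions hold, one on a Hellinger integral and one on the drift between signals. Prices and optimal strategies then converge to those given by the unique bounded solution of a renormalized BSDE with jumps. For bounded constraints the first condition always holds. If in addition the drift has a finite limit, we obtain a single asymptotically optimal strategy and a rate of convergence, which is exact in a stable-like example.
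\end{abstract}

\tableofcontents

\section{Introduction}

In an incomplete market, a claim can be valued by comparing the best expected utilities reached with and without it. For the exponential utility, this comparison leads to backward stochastic differential equations (BSDEs). Hu \textit{et al.} \cite{HIM} treat closed portfolio constraints in a Brownian model, by combining a martingale optimality principle with the theory of quadratic BSDEs of Kobylanski \cite{Kob}. Models with jumps are solved by Becherer \cite{Bec}, Morlais \cite{Mor1,Mor2} and Laeven and Stadje \cite{LS}. Strategies are predictable in all these works.

Bank and K\"orber \cite{BK} let the investor react to a signal that announces a jump. They construct the corresponding wealth when the expected jump given the signal, $\hat\eta$, is integrable against the intensity $\mu$ of the signals, and they solve the power utility problem. The exponential case is due to Abbas Turki, Dro and Kharroubi \cite{ADK}, whose paper is our starting point. They consider one asset, positions in a compact interval and jumps of finite variation. They derive a BSDE, prove that it has a solution, and deduce the value and an optimal strategy \cite[Theorems 5.1 and 5.2]{ADK}. Dro \cite{Dro} obtains existence and uniqueness for several assets, with box constraints and a finite jump measure.

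These integrability assumptions cannot simply be dropped. Suppose that small positions are allowed in every direction and that $\int|\hat\eta|\,d\mu=\infty$. Betting on the small announced jumps then brings an infinite gain, and the driver of \cite{ADK} is no longer finite. In the stable-like example of \cite{ADK}, with L\'evy density proportional to $|e|^{-a}$ and announced small jumps, this happens for all $a\in[2,3)$.

\vspace{2mm}

We show that prices and optimal strategies can survive this explosion. We let the investor use only the signals in a set $B_n$, where the sets $B_n$ increase to the set of all signals. Without a claim, her certainty equivalent grows in time at a rate $\Lambda_{B_n}$, which may tend to infinity with $n$. Removing this constant from the driver gives a BSDE for the indifference price.

Our main result, Theorem \ref{thm:main}, says exactly when these equations converge. It concerns bounded claims, any number of assets with constant coefficients, bounded jumps and a nondegenerate volatility. The L\'evy measure is arbitrary. The constraint set is closed, convex and contains zero, and if it is unbounded we assume that no signal offers a scalable arbitrage. The prices of all bounded claims converge if and only if
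\begin{itemize}
\item the jump intensity tilted by the best response to the signals is at finite Hellinger distance from the original one, and
\item the projections of $b_n+y$ on the constraint set converge for every $y$, where $b_n$ is the drift of the returns between signals.
\end{itemize}
The limit is then the unique bounded solution of a renormalized BSDE, and the optimal strategies converge too.

For the compact interval of \cite{ADK}, the first condition always holds and the second says that $b_n$ has a limit in $[-\infty,+\infty]$. The limit prices depend on the cut-off through this one parameter, and different values give different prices (Corollary \ref{cor:interval}). With jumps of finite variation we recover the results of \cite{ADK}, together with uniqueness. When the constraint set is bounded and $b_n$ has a finite limit, Theorem \ref{thm:rate} gives a rate of convergence in supremum norm. It also gives one strategy whose loss in certainty equivalent tends to zero, even if the certainty equivalent itself explodes.

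\vspace{2mm}

BSDEs for the indifference price itself appear in Mania and Schweizer \cite{MS} and in \cite{Bec}. They are written under the minimal entropy martingale measure, so they presuppose a finite value. Stability under perturbations of a continuous market is studied by Frei \cite{Frei} and Bayraktar and Kravitz \cite{BaKr}, with a limit problem of finite value. Here the limit problem may have infinite value, and our conditions are necessary as well as sufficient.

Well-posedness for a fixed cut-off is close to the results quoted above. We prove it again because the Girsanov kernels of the limit driver need not be bounded or square integrable. For this we borrow the splitting of the terminal condition from Tevzadze \cite{Tev}, used with jumps in \cite{Mor2,KPZ}, and the entropy bound on the dual optimizer from Delbaen \textit{et al.} \cite{DHR}. The entropy process we use is that of Choulli and Stricker \cite{CS}. The link between projections and epi-convergence is a case of a theorem of Attouch \cite{Att}.

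\vspace{2mm}

Section \ref{s2} describes the market, and Section \ref{s3} the signals, strategies and wealth. Section \ref{s4} states the optimization problem. In Section \ref{s5} we construct the renormalized BSDE and prove the main results. Section \ref{s6} contains two examples. The general results on BSDEs are proved in Appendix \ref{app}.

\section{Market model}\label{s2}

\subsection{Probabilistic framework}

We fix a horizon $T>0$. A complete probability space carries an $m$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ on $[0,T]\times E$, where $E=\R^k$. The compensator of $N$ is $dt\otimes\nu(de)$, with $\nu(\{0\})=0$ and $\int(1\wedge|e|^2)\nu(de)<\infty$. We write $\tilde N$ for the compensated measure, $(\Fc_t)$ for the completed filtration of $(W,N)$, $\mathcal P$ for the predictable $\sigma$-algebra and $\E_t$ for the expectation given $\Fc_t$. The letter $c$ denotes a positive constant that may change from line to line.

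\subsection{The assets}

There is a riskless asset with zero interest rate, and there are $d$ risky assets with vector of returns
\[
\kappa\,dt+\sigma\,dW_t+\int_E\eta(e)\tilde N(dt,de).
\]
Here $\kappa\in\R^d$, the matrix $\sigma\in\R^{d\times m}$ is such that $\sigma\sigma^\top$ is invertible, and $\eta:E\to\R^d$ is a Borel map with $|\eta(e)|\le c(1\wedge|e|)$. We do not impose $\int|\eta|\,d\nu<\infty$, which is condition (2.2) of \cite{ADK}.

\section{Signal strategies and wealth}\label{s3}

\subsection{Signals and constraints}

A jump with mark $e$ is announced by the signal $\gamma(e)$, where $\gamma:E\to\R^l$ is Borel and $|\gamma(e)|\le c(1\wedge|e|)$. The value $0$ means that no signal is sent. Put $\Gb=\R^l\setminus\{0\}$ and let $\mu$ be the restriction of $\nu\circ\gamma^{-1}$ to $\Gb$. As in \cite{BK}, we disintegrate
\[
\1_{\{\gamma(e)\ne0\}}\nu(de)=\int_\Gb K(g,de)\mu(dg),
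\]
where $K(g,\cdot)$ is a probability measure on $\{\gamma=g\}$, and we set $\hat\eta(g)=\int\eta(e)K(g,de)$. We ignore $\mu$-null sets of signals.

The vector of amounts invested must lie in a closed convex set $\Cc\subset\R^d$ with $0\in\Cc$. Let $\Cc_\infty$ be its recession cone. We assume throughout:
\begin{itemize}
\item[(NA)] for $\mu$-a.e. $g$, if $r\in\Cc_\infty$ and $r\cdot\eta\ge0$ $K(g,\cdot)$-a.e., then $-r\in\Cc_\infty$ and $r\cdot\eta=0$ $K(g,\cdot)$-a.e.
\end{itemize}
This holds whenever $\Cc$ is bounded. For $d=1$ it also holds if every signal leaves both signs of the jump possible, which is the no-arbitrage condition of \cite{BK}.

\subsection{Portfolios with a cut-off signal}

For a Borel set $B\subset\Gb$, put $E_B=\gamma^{-1}(B)$ and $\gamma_B=\gamma\1_{E_B}$. We call $B$ \emph{tradable} if $\mu(B)<\infty$, or if $\Cc$ is bounded and $\int_{E_B}|\eta|\,d\nu<\infty$. The drift between the signals of such a set is
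\[
b_B=\kappa-\int_{E_B}\eta\,d\nu .
\]
A \emph{strategy} is a $\mathcal P\otimes\mathcal B(\R^l)$-measurable map $p$ with values in $\Cc$ such that $\int_0^T|p_t(0)|^2dt<\infty$ a.s. The investor holds $p_t(g)$ when she receives a signal $g\in B$, and $p_t(0)$ otherwise. Her gain is
\[
X^{B,p}_t=\int_0^tp_s(0)\cdot(b_B\,ds+\sigma\,dW_s)+\int_0^t\!\!\int_{E\setminus E_B}p_s(0)\cdot\eta\,d\tilde N+\int_0^t\!\!\int_{E_B}p_s(\gamma)\cdot\eta\,dN .
\]
The last term is an absolutely convergent sum. This is the self-financing gain of \cite{BK,ADK} for the signal $\gamma_B$. Following \cite{HIM}, we call $p$ \emph{admissible}, and write $p\in\mathcal A_B$, if $e^{-X^{B,p}}$ is of class (D).

An \emph{exhaustion} is a nondecreasing sequence $(B_n)$ of tradable sets with union $\Gb$, for instance $B_n=\{|g|>1/n\}$. We then write $b_n=b_{B_n}$.

\section{Exponential utility maximization}\label{s4}

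\subsection{Value and indifference price}

A \emph{claim} is a bounded $\Fc_T$-measurable random variable $F$. For a tradable set $B$ and an initial capital $x$, the seller's value is
\[
V_B(x;F)=\sup_{p\in\mathcal A_B}\E\big[-\exp\big(-(x+X^{B,p}_T-F)\big)\big].
\]
The risk aversion is set to $1$. A risk aversion $\lambda$ reduces to this case on multiplying $x$, $F$ and $\Cc$ by $\lambda$. The indifference price $\Pi_B(F)$ is defined by $V_B(x+\Pi_B(F);F)=V_B(x;0)$.

\subsection{The Hamiltonian}

Let $\Db$ be the space of pairs $\zeta=(z,u)$, where $z\in\R^m$ and $u$ is a bounded Borel function in $L^2(\nu)$. Put $\|\zeta\|^2=|z|^2+\int u^2d\nu$. An \emph{integrand} is a predictable $\Db$-valued process $\Zc=(Z,U)$ such that $U$ is bounded and $\int_0^T\|\Zc_t\|^2dt<\infty$ a.s. We consider bounded processes of the form
\begin{equation}\label{eq:form}
dY_t=-k_t\,dt+Z_t\cdot dW_t+\int_EU_t(e)\tilde N(dt,de),
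\end{equation}
where $\Zc$ is an integrand. Since $U$ gives the jumps of $Y$, we may always take $|U|\le2\|Y\|_\infty$.

Let $h(x)=e^x-1-x$. For $\zeta\in\Db$, $r\in\R^d$ and any Borel set $B\subset\Gb$, define
\[
J_B(\zeta,r)=\frac12|z-\sigma^\top r|^2+\int_{E\setminus E_B}h(u-r\cdot\eta)\,d\nu .
\]
This function is finite, continuously differentiable and strongly convex in $r$. For tradable $B$ and a Borel map $p:\R^l\to\Cc$, define
\[
\Hc_B(\zeta,p)=-p(0)\cdot b_B+J_B(\zeta,p(0))+\int_{E_B}\big(e^{u-p(\gamma)\cdot\eta}-1-u\big)d\nu\ \in(-\infty,+\infty].
\]
The next formula is the basis of the martingale optimality argument.

\begin{Lemma}\label{lem:ito}
Let $B$ be tradable, let $Y$ be bounded and of the form \eqref{eq:form}, and let $p$ be a strategy. Suppose that $p\in\mathcal A_B$, or that $\int_0^T\Hc_B(\Zc_t,p_t)^+dt<\infty$ a.s. Then
\begin{equation}\label{eq:ito}
e^{Y_t-X^{B,p}_t}=e^{Y_0}D_t\exp\int_0^t\big(\Hc_B(\Zc_s,p_s)-k_s\big)ds,
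\end{equation}
where $D$ is the stochastic exponential of the local martingale
\[
\int(Z-\sigma^\top p(0))\cdot dW+\iint\big(e^{U-p(\gamma_B)\cdot\eta}-1\big)d\tilde N .
\]
\end{Lemma}

\begin{proof}
Put $R=e^{Y-X^{B,p}}$. Let $j=h(U-p(0)\cdot\eta)$ outside $E_B$ and $j=e^{U-p(\gamma)\cdot\eta}-1-U$ on $E_B$. By It\^o's formula,
\begin{align*}
\frac{dR}{R_-}={}&\Big(\frac12|Z-\sigma^\top p(0)|^2-p(0)\cdot b_B-k\Big)dt+\int j\,dN\\
&+(Z-\sigma^\top p(0))\cdot dW+\int\big(U-\1_{E\setminus E_B}\,p(0)\cdot\eta\big)d\tilde N .
\end{align*}
We have $j^-\le c\1_{E_B}$, and $j^-\le c|\eta|\1_{E_B}$ if $\Cc$ is bounded. As $B$ is tradable, $j^-$ is dominated by a $\nu$-integrable function. Under either hypothesis, $\int_0^T\!\int j^+d\nu\,dt<\infty$ a.s. For the first one, this is because $R$ is of class (D), hence a special semimartingale. We can therefore compensate $\int j\,dN$, which gives \eqref{eq:ito}.
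\end{proof}

If $\Cc$ is bounded, every strategy is admissible. Indeed, $\Hc_B(0,2p)$ is bounded, and the lemma applied with $Y=0$, $2p$ and $2\Cc$ bounds $\E[e^{-2X^{B,p}_\tau}]$ uniformly over stopping times $\tau$.

\section{Optimality and renormalized BSDEs with jumps}\label{s5}

Let $F$ be a claim and $f:\Db\to\R$. A \emph{solution} of the BSDE $(F,f)$ is a pair $(Y,\Zc)$, with $Y$ bounded, adapted and c\`adl\`ag and $\Zc$ an integrand, such that
\[
Y_t=F+\int_t^Tf(\Zc_s)ds-\int_t^TZ_s\cdot dW_s-\int_t^T\!\!\int_EU_s(e)\tilde N(ds,de),\qquad t\in[0,T].
\]
The space $S^2\times L^2(W)\times L^2(\tilde N)$ has squared norm $\E[\sup_t|Y_t|^2+\int_0^T\|\Zc_t\|^2dt]$.

We describe the gradients of our drivers by Girsanov kernels. A \emph{kernel} is a pair $\beta=(\theta,\ell)$, where $\theta\in\R^m$ and $\ell:E\to(0,\infty)$ is Borel with $\int(\sqrt\ell-1)^2d\nu<\infty$. We put
\begin{gather*}
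\varrho(\beta,\beta')^2=|\theta-\theta'|^2+\int(\sqrt\ell-\sqrt{\ell'})^2d\nu,\qquad |\beta|=\varrho(\beta,(0,1)),\\
\langle\beta,\zeta\rangle=\theta\cdot z+\int u(\ell-1)d\nu,\qquad
\|\zeta\|_\beta^2=|z|^2+\int u^2\ell\,d\nu,\qquad
q_\beta(\zeta)=\frac12|z|^2+\int h(u)\ell\,d\nu .
\end{gather*}
Let $|u|\le M$ and $\varrho=\varrho(\beta,\beta')$. The identity $\ell'-\ell=(\sqrt{\ell'}-\sqrt\ell)^2+2\sqrt\ell(\sqrt{\ell'}-\sqrt\ell)$, the triangle inequality and Taylor's formula give respectively
\begin{equation}\label{eq:elem}
\begin{gathered}
|\theta'-\theta||z|+\int|u||\ell'-\ell|\,d\nu\le M\varrho^2+2\varrho\|\zeta\|_\beta,\\
\|\zeta\|_{\beta'}\le\|\zeta\|_\beta+M\varrho,\qquad q_\beta(\zeta)\le\tfrac12e^M\|\zeta\|_\beta^2 .
\end{gathered}
\end{equation}
In particular all the quantities above are finite.

We call a driver $f$ \emph{regular} if $f(0)=0$ and there is a kernel $\beta(\zeta)$ for each $\zeta\in\Db$ such that
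\begin{equation}\label{eq:reg}
0\le f(\zeta')-f(\zeta)-\langle\beta(\zeta),\zeta'-\zeta\rangle\le q_{\beta(\zeta)}(\zeta'-\zeta),\qquad\zeta,\zeta'\in\Db .
\end{equation}
We also require that $f(\Zc)$ and $\beta(\Zc)$ have predictable versions for every integrand $\Zc$. By Theorem \ref{thm:exist} in the appendix, a BSDE with a regular driver has a unique solution.

\subsection{The renormalized driver}

Let $B\subset\Gb$ be Borel and let $\alpha:\R^d\to(-\infty,+\infty]$ be closed, proper and convex, with domain in $\Cc$. The main example is
\[
\alpha_b(r)=-r\cdot b\ \text{ for }r\in\Cc,\qquad\alpha_b(r)=+\infty\ \text{ otherwise},
\]
where $b\in\R^d$. We define
\begin{align}
f^1_{B,\alpha}(\zeta)&=\min_{r\in\R^d}\big\{\alpha(r)+J_B(\zeta,r)\big\},\label{eq:f1}\\
f^2(g,u)&=\min_{r\in\Cc}\int\big(e^{u-r\cdot\eta}-1-u\big)K(g,de).\label{eq:f2}
\end{align}
By strong convexity, \eqref{eq:f1} has a unique minimizer $p^*(0,\zeta)$. By (NA), the function minimized over $\Cc$ in \eqref{eq:f2} is constant along each of its directions of recession. It therefore has a minimizer $p^*(g,\zeta)$ \cite[Theorem 27.1]{Roc}. Since the exponential is strictly convex, $p^*(g,\zeta)\cdot\eta$ is unique $K(g,\cdot)$-a.e.

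For an integrand $\Zc$, the minima are measurable and the minimizers $p^*(g,\Zc_t)$, $g\in\R^l$, can be chosen $\mathcal P\otimes\mathcal B(\R^l)$-measurable \cite[Theorem 14.37]{RW}. We call such a choice a \emph{feedback} of $\Zc$.

On $\{\gamma\ne0\}$ we put
\[
\ell^*(e)=\exp\big(-p^*(\gamma(e),0)\cdot\eta(e)\big).
\]
This function depends on neither $B$ nor $\alpha$. The \emph{renormalized driver} is
\begin{equation}\label{eq:driver}
f_{B,\alpha}(\zeta)=f^1_{B,\alpha}(\zeta)-f^1_{B,\alpha}(0)+\int_B\big(f^2(g,u)-f^2(g,0)\big)\mu(dg).
\end{equation}
The two terms under the integral need not be integrable separately. Adding a constant to $\alpha$ does not change the driver.

\begin{Lemma}\label{lem:regular}
Suppose that $\int_{E_B}(\sqrt{\ell^*}-1)^2d\nu<\infty$. Then the integral in \eqref{eq:driver} converges absolutely, and $f_{B,\alpha}$ is regular with kernel
\begin{equation}\label{eq:kernel}
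\beta(\zeta)=\Big(z-\sigma^\top p^*(0,\zeta),\ \exp\big(u-p^*(\gamma_B,\zeta)\cdot\eta\big)\Big).
\end{equation}
The hypothesis holds if $\mu(B)<\infty$, and for every $B$ if $\Cc$ is bounded.
\end{Lemma}

\begin{proof}
Write $(\theta,\ell)$ for the right side of \eqref{eq:kernel}, and $\zeta'-\zeta=(w,v)$.

\emph{Step 1: the term without signal.} Let $r_0=p^*(0,\zeta)$. From $h(a+s)-h(a)=(e^a-1)s+e^ah(s)$ we get
\begin{align*}
J_B(\zeta',r_0+r)-J_B(\zeta,r_0)={}&\theta\cdot w+\int_{E\setminus E_B}v(\ell-1)d\nu+r\cdot\nabla_rJ_B(\zeta,r_0)\\
&+\frac12|w-\sigma^\top r|^2+\int_{E\setminus E_B}h(v-r\cdot\eta)\ell\,d\nu .
\end{align*}
By optimality of $r_0$, we have $\alpha(r_0+r)-\alpha(r_0)+r\cdot\nabla_rJ_B(\zeta,r_0)\ge0$ for all $r$. This gives the lower bound, and the choice $r=0$ gives the upper bound, in
\begin{equation}\label{eq:reg1}
0\le f^1_{B,\alpha}(\zeta')-f^1_{B,\alpha}(\zeta)-\theta\cdot w-\int_{E\setminus E_B}v(\ell-1)d\nu\le\frac12|w|^2+\int_{E\setminus E_B}h(v)\ell\,d\nu .
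\end{equation}
Outside $E_B$ we have $|\sqrt\ell-1|\le c(|u|+|\eta|)$, which is square integrable.

\emph{Step 2: the term with signal.} Fix $g\in B$, and write $K=K(g,\cdot)$ and $r_g=p^*(g,\zeta)$. Then
\[
f^2(g,u+v)-f^2(g,u)-\int v(\ell-1)dK=\min_{r\in\Cc}\int\big(e^{v-(r-r_g)\cdot\eta}-1-v\big)\ell\,dK .
\]
The last integral is at least $-\int(r-r_g)\cdot\eta\,\ell\,dK$, which is nonnegative by optimality of $r_g$. Taking $r=r_g$ for the upper bound, we find
\begin{equation}\label{eq:reg2}
0\le f^2(g,u+v)-f^2(g,u)-\int v(\ell-1)dK\le\int h(v)\ell\,dK .
\end{equation}
This is \eqref{eq:reg} for the measure $K$, with no $z$ variable. We use it, and Lemma \ref{lem:ent}, between the points $0$ and $u$:
\[
|f^2(g,u)-f^2(g,0)|\le\int\big(|u||\ell^*-1|+h(u)\ell^*\big)dK,\qquad
\int(\sqrt\ell-\sqrt{\ell^*})^2dK\le2\int h(u)\ell^*dK .
\]
By the hypothesis and \eqref{eq:elem}, both right sides are $\mu$-integrable on $B$. Hence \eqref{eq:driver} converges absolutely and $\beta(\zeta)$ is a kernel. Integrating \eqref{eq:reg2} over $B$ and adding \eqref{eq:reg1} gives \eqref{eq:reg}.

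\emph{Step 3: the hypothesis.} Since $0\in\Cc$, we have $\int\ell^*dK\le1$ and so $\int(\sqrt{\ell^*}-1)^2dK\le2$. This covers the case $\mu(B)<\infty$. If $\Cc$ is bounded, then $|\sqrt{\ell^*}-1|\le c|\eta|$.
\end{proof}

For tradable $B$, we write $f_B$ and $f_B^1$ for the functions built with $\alpha=\alpha_{b_B}$, and we set
\[
\Lambda_B=-f^1_B(0)-\int_Bf^2(g,0)\mu(dg).
\]
Both terms are nonnegative because $0\in\Cc$. They are finite, since $-f^2(g,0)\le1$, and $-f^2(g,0)\le c\int|\eta|\,K(g,de)$ for bounded $\Cc$. By construction,
\begin{equation}\label{eq:minH}
\min_p\Hc_B(\zeta,p)=\Hc_B\big(\zeta,p^*(\cdot,\zeta)\big)=f_B(\zeta)-\Lambda_B .
\end{equation}

\begin{Theorem}\label{thm:cut}
Let $B$ be tradable and let $F$ be a claim. The BSDE $(F,f_B)$ has a unique solution $(Y,\Zc)$, every feedback $\hat p$ of $\Zc$ is admissible and optimal, and
\[
V_B(x;F)=-\exp(-x+Y_0-\Lambda_BT),\qquad\Pi_B(F)=Y_0 .
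\]
\end{Theorem}

\begin{proof}
Existence and uniqueness follow from Lemma \ref{lem:regular} and Theorem \ref{thm:exist}. Put $R^p_t=\exp(Y_t-X^{B,p}_t+\Lambda_Bt)$. For $p\in\mathcal A_B$, Lemma \ref{lem:ito} and \eqref{eq:minH} show that $R^p$ is a local submartingale. It is of class (D), so $\E[R^p_T]\ge e^{Y_0}$.

By \eqref{eq:kernel} and \eqref{eq:growth}, $|\hat p_t(0)|\le c(1+\|\Zc_t\|)$, so $\hat p$ is a strategy. Lemma \ref{lem:ito} and \eqref{eq:minH} give $R^{\hat p}=e^{Y_0}D$, where $D$ is the density process of the kernel $\beta(\Zc)$. By Lemma \ref{lem:apriori}, $D$ is a martingale. As $Y$ is bounded, $\hat p$ is admissible, and $\E[R^{\hat p}_T]=e^{Y_0}$. This proves optimality and the formula for $V_B$. The price follows because $Y=0$ when $F=0$.
\end{proof}

Under the assumptions of \cite{ADK}, the whole set $\Gb$ is tradable. Their driver, for unit risk aversion, is $f_\Gb-\Lambda_\Gb$, and its solution is $Y_t-\Lambda_\Gb(T-t)$. Without these assumptions the constant can explode.

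\begin{Proposition}\label{prop:blow}
If $0$ is interior to $\Cc$ and $\int|\hat\eta|\,d\mu=\infty$, then $\int f^2(g,0)\mu(dg)=-\infty$. Along every exhaustion we then have $\Lambda_{B_n}\to\infty$ and $V_{B_n}(x;F)\to0$ for all $x$ and all claims $F$.
\end{Proposition}

\begin{proof}
Take $r=\eps\hat\eta(g)/|\hat\eta(g)|$ in \eqref{eq:f2}, with $\eps>0$ small and $r=0$ if $\hat\eta(g)=0$. This gives $-f^2(g,0)\ge\eps|\hat\eta(g)|-c\int|\eta|^2K(g,de)$, and the last term is $\mu$-integrable. We conclude by monotone convergence and the bound $|Y_0|\le\|F\|_\infty$ of Lemma \ref{lem:apriori}.
\end{proof}

\subsection{Removal of the cut-off}

Fix an exhaustion $(B_n)$ and put $P_n(y)=\proj_\Cc(b_n+y)$, where $\proj_\Cc$ is the Euclidean projection on $\Cc$. Our two conditions are
\begin{itemize}
\item[(H)] $\displaystyle\int_{\{\gamma\ne0\}}(\sqrt{\ell^*}-1)^2d\nu<\infty$;
\item[(P)] for every $y\in\R^d$, the sequence $P_n(y)$ has a limit $P(y)\in\R^d$.
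\end{itemize}
Under (P) we define
\begin{equation}\label{eq:alpha}
\psi(y)=\int_0^1P(sy)\cdot y\,ds,\qquad\alpha(r)=\psi^*(r)-\frac12|r|^2,
\end{equation}
where $\psi^*$ is the convex conjugate of $\psi$.

We use three facts on closed proper convex functions on $\R^d$. Pointwise convergence to a finite function implies locally uniform convergence and epi-convergence \cite[Theorem 7.17]{RW}. Epi-convergence is preserved by conjugation \cite[Theorem 11.34]{RW}. If the epi-limit is proper and strongly convex, then minima and minimizers converge \cite[7.32(c) and Theorem 7.33]{RW}.

\begin{Lemma}\label{lem:conv}
Assume {\rm(P)}.
\begin{enumerate}[(i)]
\item The function $\alpha$ is closed, proper and convex, with domain in $\Cc$. Moreover $P=\nabla(\alpha+\frac12|\cdot|^2)^*$. If $b_n\to b\in\R^d$, then $\alpha$ is $\alpha_b$ plus a constant.
\item Assume also {\rm(H)}. Let $f_n=f_{B_n}$ and $f=f_{\Gb,\alpha}$, with kernels $\beta_n$ and $\beta$. Then $f_n(\zeta)\to f(\zeta)$ and $\varrho(\beta_n(\zeta),\beta(\zeta))\to0$ for every $\zeta\in\Db$.
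\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The function $\psi_n(y)=\max_{r\in\Cc}\{r\cdot(b_n+y)-\frac12|r|^2\}$ is convex, with gradient $P_n$. The maps $P_n$ are $1$-Lipschitz, so they converge locally uniformly. Hence $\psi_n-\psi_n(0)\to\psi$ pointwise, $\psi$ is convex, and $\nabla\psi=P$.

Put $\alpha_n=\alpha_{b_n}+\psi_n(0)$. The conjugate of $\psi_n-\psi_n(0)$ is $\alpha_n+\frac12|\cdot|^2$, which therefore epi-converges to the proper function $\psi^*$. So $\alpha_n$ epi-converges to $\alpha$. An epi-limit of convex functions is closed and convex, and its domain lies in $\Cc$ because $\Cc$ is closed. The formula for $P$ follows from $\psi^{**}=\psi$. If $b_n\to b$, the form of $\alpha_n$ gives the last assertion.

(ii) By dominated convergence and convexity, $J_{B_n}(\zeta,\cdot)\to J_\Gb(\zeta,\cdot)$ locally uniformly. Thus $\alpha_n+J_{B_n}(\zeta,\cdot)$ epi-converges to the strongly convex function $\alpha+J_\Gb(\zeta,\cdot)$. The minima converge, and the minimizers $r_n$ tend to the minimizer $r$ of the limit. The integrals over $B_n$ in \eqref{eq:driver} converge by Lemma \ref{lem:regular} and dominated convergence. Hence $f_n(\zeta)\to f(\zeta)$.

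Write $\beta_n(\zeta)=(\theta_n,\ell_n)$ and $\beta(\zeta)=(\theta,\ell)$. Then $\theta_n\to\theta$. On $\{\gamma=0\}$ we have $|\sqrt{\ell_n}-\sqrt\ell|\le c|r_n-r||\eta|$, and on $E_{B_n}$ we have $\ell_n=\ell$. The remaining set decreases to the empty set. On it, $|\sqrt{\ell_n}-\sqrt\ell|\le c(|u|+|\eta|)+|\sqrt\ell-1|$, and this bound is in $L^2(\nu)$.
\end{proof}

We can now state the main result. We denote by $(Y^n,\Zc^n)$ the solution of $(F,f_{B_n})$ and by $\hat p^n$ an optimal strategy given by Theorem \ref{thm:cut}.

\begin{Theorem}\label{thm:main}
In the model of Sections \ref{s2} and \ref{s3}, let $(B_n)$ be an exhaustion. The prices $\Pi_{B_n}(F)$ converge for every bounded claim $F$ if and only if {\rm(H)} and {\rm(P)} hold.

Assume these conditions, and let $f=f_{\Gb,\alpha}$ with $\alpha$ given by \eqref{eq:alpha}.
\begin{enumerate}[(i)]
\item For every bounded claim $F$, the BSDE $(F,f)$ has a unique solution $(Y,\Zc)$, and $(Y^n,\Zc^n)$ converges to it in $S^2\times L^2(W)\times L^2(\tilde N)$. In particular $\Pi_{B_n}(F)\to\Pi(F):=Y_0$.
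\item Let $\hat p$ be a feedback of $\Zc$ for the driver $f$. Then $\hat p^n(0)\to\hat p(0)$ in $L^2(dt\otimes\P)$. Moreover $\hat p^n(\gamma)\cdot\eta\to\hat p(\gamma)\cdot\eta$ in $dt\otimes\P\otimes\nu$-measure on $[0,T]\times\Omega\times E_B$, for every $B$ with $\mu(B)<\infty$.
\item Two exhaustions satisfying {\rm(P)} give the same functional $\Pi$ if and only if they give the same map $P$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Step 1: sufficiency, (i) and (ii).} Assume (H) and (P). The driver $f$ is regular by Lemma \ref{lem:regular}. Assertion (i) follows from Theorem \ref{thm:exist}, Lemma \ref{lem:conv} and Proposition \ref{prop:stab}.

Write $\beta_n(\Zc^n)=(\theta^n,\ell^n)$ and $\beta(\Zc)=(\theta,\ell)$. Proposition \ref{prop:stab} also shows that $\theta^n-\theta$ and $\sqrt{\ell^n}-\sqrt\ell$ tend to $0$ in $L^2$. As $\ell>0$, we get $\log\ell^n\to\log\ell$ in measure on sets of finite measure. Now $\sigma^\top\hat p^n(0)=Z^n-\theta^n$, and $\hat p^n(\gamma)\cdot\eta=U^n-\log\ell^n$ on $E_{B_n}$. Since $\sigma^\top$ is injective and $\mu(B\setminus B_n)\to0$, this proves (ii).

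\emph{Step 2: proof of (iii).} The map $P$ determines $\alpha$, and hence $\Pi$. Conversely, let $\alpha$ and $\alpha'$ give the same prices. By Lemma \ref{lem:test}, $f_{\Gb,\alpha}(z,0)=f_{\Gb,\alpha'}(z,0)$ for all $z\in\R^m$. Expanding the square in $J_\Gb$ gives
\[
f^1_{\Gb,\alpha}(z,0)=\frac12|z|^2-\big(\alpha+J_\Gb(0,\cdot)\big)^*(\sigma z).
\]
Since $\sigma$ is onto, the conjugates of $\alpha+J_\Gb(0,\cdot)$ and $\alpha'+J_\Gb(0,\cdot)$ differ by a constant. By biconjugation, so do $\alpha$ and $\alpha'$. Lemma \ref{lem:conv}(i) then gives $P=P'$.

\emph{Step 3: necessity of (H).} Suppose that all prices converge. Let $\Q_n$ be the probability measure associated in the appendix with the constant kernel $\beta_n(0)$. For $|F|\le1$ and $t\in(0,1]$, Lemma \ref{lem:apriori}(i) gives
\[
0\le\frac1t\Pi_{B_n}(tF)-\E^{\Q_n}[F]\le\frac1t\log\E^{\Q_n}[e^{tF}]-\E^{\Q_n}[F]\le t .
\]
As $t$ is arbitrary, $\E^{\Q_n}[F]$ converges. By the Vitali--Hahn--Saks theorem, the densities $d\Q_n/d\P$ are uniformly integrable. They have mean one, so no subsequence tends to $0$ in probability. By \eqref{eq:hell}, the sequence $|\beta_n(0)|$ is bounded. Let $r_n$ be the minimizer in $f^1_{B_n}(0)$. Then
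\[
|\beta_n(0)|^2\ge|\sigma^\top r_n|^2+\int_{E_{B_n}}(\sqrt{\ell^*}-1)^2d\nu .
\]
Hence (H) holds and $(r_n)$ is bounded.

\emph{Step 4: necessity of (P).} The optimality condition for $r_n$ reads $r_n=P_n(y_n)$, where
\[
y_n=r_n-\nabla_rJ_{B_n}(0,r_n)=r_n-\sigma\sigma^\top r_n-\int_{E\setminus E_{B_n}}\eta\,(1-e^{-r_n\cdot\eta})\,d\nu .
\]
The sequence $(y_n)$ is bounded, so $(P_n(0))$ is bounded too. By the Arzel\`a--Ascoli theorem, $(P_n)$ is relatively compact for locally uniform convergence. A convergent subsequence comes from an exhaustion satisfying (P), and all these exhaustions give the same limit prices. By Steps 1 and 2, $(P_n)$ has a single cluster point. It therefore converges.
\end{proof}

For the constraints of \cite{ADK} the theorem takes the following form.

\begin{Corollary}\label{cor:interval}
Let $d=1$ and $\Cc=[-\underline\pi,\overline\pi]$ with $0<\underline\pi,\overline\pi<\infty$. For any $\nu$, $\eta$ and $\gamma$ as above, the prices of all bounded claims converge if and only if $b_n$ has a limit $b\in[-\infty,+\infty]$. The limit driver is $f_{\Gb,\alpha_b}$ if $b$ is finite. If $b=+\infty$ or $b=-\infty$, it is obtained by taking $f^1(\zeta)=J_\Gb(\zeta,\overline\pi)$ or $f^1(\zeta)=J_\Gb(\zeta,-\underline\pi)$, respectively, in \eqref{eq:driver}. Different values of $b$ give different functionals $\Pi$.
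\end{Corollary}

\begin{proof}
Condition (H) holds by Lemma \ref{lem:regular}. If $b_n\to b$, then (P) holds with $P(y)=(-\underline\pi)\vee((b+y)\wedge\overline\pi)$. For $b<b'$, the two maps differ at any $y$ with $b<-y<b'$. So (P) forces $(b_n)$ to have a single cluster point in $[-\infty,+\infty]$, and the last assertion follows from Theorem \ref{thm:main}(iii). If $b$ is infinite, $P$ is constant, and by \eqref{eq:alpha} the domain of $\alpha$ is the corresponding endpoint.
\end{proof}

\subsection{Rate of convergence and asymptotic optimality}

When $\Lambda_{B_n}\to\infty$, we do not assign a wealth to $\hat p$ under the full signal. The strategy can still be used with every cut-off, and we now bound the loss that this causes.

\begin{Theorem}\label{thm:rate}
Suppose that $\Cc$ is bounded and that $b_n\to b\in\R^d$. Put $A_n=\{\gamma\ne0\}\setminus E_{B_n}$ and
\[
\delta_n=|b_n-b|+\Big(\int_{A_n}|\eta|^2d\nu\Big)^{1/2}.
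\]
There is a constant $c$, depending only on the model and a bound on $\|F\|_\infty$, such that
\[
\sup_{t\le T}|Y^n_t-Y_t|\le c\,\delta_n\quad\text{a.s.}
\]
Moreover, for all $n$ with $\delta_n\le1/2$, the feedback $\hat p$ of Theorem \ref{thm:main} satisfies
\[
\E\big[-\exp\big(-(x+c\,\delta_n+X^{B_n,\hat p}_T-F)\big)\big]\ge V_{B_n}(x;F).
\]
\end{Theorem}

\begin{proof}
Conditions (H) and (P) hold, with $f=f_{\Gb,\alpha_b}$. Since $\Cc$ is bounded, so are $|\beta_n(0)|$ and $|\beta(0)|$. Let $M=2\|F\|_\infty$, and take $|u|\le M$ and $r\in\Cc$. We have
\begin{equation}\label{eq:split}
e^{u-r\cdot\eta}-1-u=h(u)+(e^{-r\cdot\eta}-1)+(e^u-1)(e^{-r\cdot\eta}-1),
\end{equation}
and the last product is bounded by $c|u||\eta|$. With the Cauchy--Schwarz inequality this gives
\begin{gather*}
\Big|r\cdot(b-b_n)+J_{B_n}(\zeta,r)-J_\Gb(\zeta,r)-\int_{A_n}h(u)d\nu\Big|\le c\,\delta_n(1+\|\zeta\|),\\
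\Big|\int_{\Gb\setminus B_n}\big(f^2(g,u)-f^2(g,0)\big)\mu(dg)-\int_{A_n}h(u)d\nu\Big|\le c\,\delta_n\|\zeta\| .
\end{gather*}
We use the first estimate at $\zeta$ and at $0$, and combine it with the second. The integrals of $h(u)$ cancel, and we obtain
\begin{equation}\label{eq:diff}
|f_{B_n}(\zeta)-f(\zeta)|+\big|\Hc_{B_n}(\zeta,p^*(\cdot,\zeta))+\Lambda_{B_n}-f(\zeta)\big|\le c\,\delta_n(1+\|\zeta\|),
\end{equation}
where $p^*$ denotes the minimizers for $f$. The bound on $Y^n-Y$ follows from Lemma \ref{lem:comp}, applied in both directions, and Lemma \ref{lem:apriori}.

For the second assertion, write $q=q_{(0,1)}$. By \eqref{eq:split},
\[
\Hc_{B_n}(\zeta,p)=\Hc_{B_n}(0,p)+q(\zeta)-p(0)\cdot\sigma z+\int(e^u-1)\big(e^{-p(\gamma_{B_n})\cdot\eta}-1\big)d\nu .
\]
With $s=1-\delta_n$, it follows that $\Hc_{B_n}(s\zeta,p)-\Hc_{B_n}(\zeta,p)\le q(s\zeta)-q(\zeta)+c\,\delta_n\|\zeta\|$. Next write $\beta(0)=(\theta_0,\ell_0)$, where $|\ell_0-1|\le c|\eta|$. Then \eqref{eq:reg} gives
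\[
f(\zeta)\le q(\zeta)+\theta_0\cdot z+\int(e^u-1)(\ell_0-1)d\nu\le q(\zeta)+c\|\zeta\| .
\]
Finally, $h''\ge e^{-M}$ on $[-M,M]$, so $q(s\zeta)-sq(\zeta)\le-\frac12e^{-M}s\,\delta_n\|\zeta\|^2$. Combining these bounds with \eqref{eq:diff}, we get
\[
\Hc_{B_n}(s\Zc,\hat p)+\Lambda_{B_n}-sf(\Zc)\le\delta_n\Big(c(1+\|\Zc\|)-\frac14e^{-M}\|\Zc\|^2\Big)\le c\,\delta_n .
\]
Lemma \ref{lem:ito}, applied to $sY$, now yields
\[
\E\big[e^{sF-X^{B_n,\hat p}_T}\big]\le\exp(sY_0-\Lambda_{B_n}T+c\,\delta_n).
\]
Replacing $sF$ by $F$ and $sY_0$ by $Y^n_0$ costs a factor $e^{c\delta_n}$. We conclude with Theorem \ref{thm:cut}.
\end{proof}

\section{Illustration}\label{s6}

\subsection{A stable-like model with announced small jumps}

We take the model of \cite[Section 6.2]{ADK}. All dimensions equal one, $\Cc=[-\underline\pi,\overline\pi]$, and $\nu(de)=\nu_0|e|^{-a}de$ with $\nu_0>0$. For some $e_0\in(0,1)$, we have $\eta(e)=\gamma(e)=e$ when $|e|\le e_0$, and $\gamma(e)=0$ otherwise. The range covered in \cite{ADK} is $a\in(1,2)$. We allow all $a\in(1,3)$.

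Here $K(g,\cdot)$ is the Dirac mass at $g$. We have $\ell^*(e)=\exp(-\overline\pi e)$ for $0<e\le e_0$ and $\ell^*(e)=\exp(\underline\pi e)$ for $-e_0\le e<0$. For $B_n=\{|g|>1/n\}$, symmetry gives $b_n=\kappa$, and
\[
\Lambda_{B_n}=\nu_0(\underline\pi+\overline\pi)\int_{1/n}^{e_0}r^{1-a}dr+O(1).
\]
This diverges exactly when $a\ge2$. For all $a\in(1,3)$, the limit driver is
\[
f(\zeta)=f^1_{\Gb,\alpha_\kappa}(\zeta)-f^1_{\Gb,\alpha_\kappa}(0)+\int_{[-e_0,e_0]}\big((e^u-1)\ell^*-u\big)d\nu .
\]
In this model the rate of Theorem \ref{thm:rate} is exact.

\begin{Proposition}
For each $a\in(1,3)$ there is a constant $c$ such that, for large $n$,
\[
c^{-1}n^{-(3-a)/2}\le\sup_{|F|\le1}|\Pi_{B_n}(F)-\Pi(F)|\le c\,n^{-(3-a)/2}.
\]
\end{Proposition}

\begin{proof}
The upper bound is Theorem \ref{thm:rate}. For the lower bound, let $A=\{1/(2n)<|e|\le1/n\}$, $s=n^{-(a-1)/2}$ and $\zeta=(0,s\1_A)$. Then $\|\zeta\|$ does not depend on $n$, and $s\le1/2$ for large $n$. We have
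\[
f(\zeta)=h(s)\nu(A)-(e^s-1)\int_A(1-\ell^*)d\nu\le h(s)\nu(A)-c^{-1}s\,n^{a-2}.
\]
By symmetry and convexity, $\int_A(e^{-r\eta}-1)d\nu\ge0$ for all $r$. So \eqref{eq:split} gives $J_{B_n}(\zeta,r)-J_{B_n}(0,r)\ge h(s)\nu(A)$, and hence $f_{B_n}(\zeta)\ge h(s)\nu(A)$. Therefore $f_{B_n}(\zeta)-f(\zeta)\ge c^{-1}n^{-(3-a)/2}$, and Lemma \ref{lem:test} applies.
\end{proof}

An asymmetric cut-off $B_n=\{g>r_n\}\cup\{g<-r_n'\}$ gives $b_n=\kappa-\nu_0\int_{r_n}^{r'_n}r^{1-a}dr$. For $a\ge2$ this integral diverges at $0$, so every limit $b\in[-\infty,+\infty]$ is reached by some sequences $r_n,r_n'\downarrow0$. All the price functionals of Corollary \ref{cor:interval} then occur in the same market.

\subsection{An unconstrained model with three regimes}

Let $d=1$, $\Cc=\R$, $E=\R^2$ and $s\in(0,2)$. For $j\ge1$, let $\nu$ give mass $1-\eps_j$ to $(1/j,j^{-2})$ and mass $\eps_j$ to $(1/j,-1/2)$, where
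\[
\frac{\eps_j}{1-\eps_j}=2j^{-2}\exp\Big(-\frac{j^s}2-j^{s-2}\Big).
\]
On these points, let $\gamma$ be the first coordinate and $\eta$ the second. Each signal leaves both signs possible, so (NA) holds. Since $\int|\eta|\,d\nu<\infty$, the drift $b_n$ converges along every exhaustion, and $f^1_{B_n}(0)$ stays bounded.

The first order condition gives $p^*(1/j,0)=j^s$. As $\eps_je^{j^s/2}\le2j^{-2}$, we find
\[
-f^2(1/j,0)\sim j^{s-2},\qquad\int(\sqrt{\ell^*}-1)^2K(1/j,de)=\frac14j^{2s-4}(1+o(1))+O(j^{-2}).
\]
For $s<1$, the sequence $\Lambda_{B_n}$ is bounded and all prices converge. For $1\le s<3/2$, it tends to infinity, but the prices and optimal strategies still converge. For $s\ge3/2$, condition (H) fails, and along every exhaustion there is a bounded claim whose price has no limit.

\appendix
\section{BSDEs with regular drivers}\label{app}

This appendix uses only the definitions given before Section 5.1. For a predictable kernel process $\beta=(\theta,\ell)$ with $\int_0^T|\beta_t|^2dt<\infty$ a.s., let $D^\beta$ be the stochastic exponential of $\int\theta\cdot dW+\iint(\ell-1)d\tilde N$. It is a well-defined positive local martingale \cite[Theorem II.1.33]{JS}. When it is a martingale, it defines a probability $\P^\beta\sim\P$, with expectation $\E^\beta$.

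Under $\P^\beta$, the process $W-\int\theta\,dt$ is a Brownian motion and $N$ has compensator $\ell_t(e)\nu(de)dt$. Every local martingale is a stochastic integral with respect to this Brownian motion and the newly compensated measure \cite[Theorems III.3.24 and III.5.24]{JS}. A process of the form \eqref{eq:form} has $\P^\beta$-drift $\langle\beta,\Zc\rangle-k$, and its martingale part has predictable bracket $\int\|\Zc\|_\beta^2dt$. The drift of $e^Y$ is $e^Y(\langle\beta,\Zc\rangle-k+q_\beta(\Zc))$.

For a constant kernel, $D^\beta$ is a martingale and
\begin{equation}\label{eq:hell}
\E\Big[\sqrt{D^\beta_T}\Big]=\exp\Big(-\frac T8|\theta|^2-\frac T2\int(\sqrt\ell-1)^2d\nu\Big).
\end{equation}
These classical facts follow from the exponential formula, applied separately to $W$, to the marks in $\{1/4\le\ell\le4\}$, and to the other marks, which have finite mass for both $\nu$ and $\ell\nu$.

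\subsection{A priori estimates and comparison}

For two kernels, define
\[
\Ent(\beta|\beta')=\frac12|\theta-\theta'|^2+\int\Big(\ell\log\frac\ell{\ell'}-\ell+\ell'\Big)d\nu .
\]

\begin{Lemma}\label{lem:ent}
If \eqref{eq:reg} holds, then for all $\zeta,\zeta'\in\Db$,
\[
\tfrac12\varrho(\beta(\zeta),\beta(\zeta'))^2\le\Ent(\beta(\zeta)|\beta(\zeta'))\le f(\zeta')-f(\zeta)-\langle\beta(\zeta),\zeta'-\zeta\rangle\le q_{\beta(\zeta)}(\zeta'-\zeta).
\]
This remains true with any $\sigma$-finite measure in place of $\nu$.
\end{Lemma}

\begin{proof}
The first inequality follows from $x\log x-x+1\ge(\sqrt x-1)^2$, and the last is \eqref{eq:reg}. Write $\beta(\zeta)=(\theta,\ell)$ and $\beta(\zeta')=(\theta',\ell')$. For $(w,v)\in\Db$, we bound $f(\zeta'+(w,v))$ from below by \eqref{eq:reg} at $\zeta$, and from above by \eqref{eq:reg} at $\zeta'$. This gives
\[
(\theta-\theta')\cdot w-\frac12|w|^2+\int\big(v\ell-(e^v-1)\ell'\big)d\nu\le f(\zeta')-f(\zeta)-\langle\beta(\zeta),\zeta'-\zeta\rangle .
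\]
Take $w=\theta-\theta'$. Let $v$ be $\log(\ell/\ell')$, truncated at $\pm j$ and multiplied by the indicators of sets of finite measure increasing to $E$. The integrand is nonnegative and increases with $j$ to that of $\Ent$. We conclude by monotone convergence.
\end{proof}

Let $f$ be regular with $|\beta(0)|\le L$, and let $|u|\le2M$. By Lemma \ref{lem:ent}, \eqref{eq:elem} and \eqref{eq:reg},
\begin{equation}\label{eq:growth}
|\beta(\zeta)|\le c(1+\|\zeta\|),\qquad|f(\zeta)|\le c(1+\|\zeta\|^2).
\end{equation}
In this appendix, $c$ depends only on $L$, $M$ and $T$.

\begin{Lemma}\label{lem:apriori}
Let $f$ be regular with $|\beta(0)|\le L$, let $|F|\le M$, and let $(Y,\Zc)$ solve $(F,f)$. Put $\Q=\P^{\beta(0)}$.
\begin{enumerate}[(i)]
\item We have $\E^\Q_t[F]\le Y_t\le\log\E^\Q_t[e^F]$. In particular $|Y|\le M$ and $|U|\le2M$.
\item The process $D^{\beta(\Zc)}$ is a martingale, and $\E_t^{\beta(\Zc)}\int_t^T|\beta(\Zc_s)|^2ds\le c$.
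\item If $\beta'$ is a kernel process such that $D^{\beta'}$ is a martingale, then
\[
\E^{\beta'}_t\int_t^T\|\Zc_s\|^2ds\le c\Big(1+\E_t^{\beta'}\int_t^T|\beta'_s|^2ds\Big).
\]
Moreover $\E\big[(\int_0^T\|\Zc_s\|^2ds)^2\big]\le c$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By \eqref{eq:reg} at $0$, the $\Q$-drift of $Y$ is nonpositive and that of $e^Y$ is nonnegative. Both processes are bounded, so they are a supermartingale and a submartingale.

(ii) Put $\Xi=D^{\beta(\Zc)}/D^{\beta(0)}$, $H=\Ent(\beta(\Zc)|\beta(0))$ and $a=\langle\beta(\Zc),\Zc\rangle-f(\Zc)$. Lemma \ref{lem:ent} gives $0\le H\le a$, and $a$ is a.s. integrable in time by \eqref{eq:elem} and \eqref{eq:growth}. By It\^o's formula, the processes
\[
\Xi,\qquad\Xi\log\Xi-\int\Xi H\,dt,\qquad\Xi Y-\int\Xi a\,dt
\]
are local $\Q$-martingales. Along a common localizing sequence $(\tau_j)$,
\[
\E^\Q[\Xi_{\tau_j}\log\Xi_{\tau_j}]\le\E^\Q\int_0^{\tau_j}\Xi_ta_t\,dt=\E^\Q[\Xi_{\tau_j}Y_{\tau_j}]-Y_0\le2M .
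\]
So $(\Xi_{\tau_j})$ is uniformly integrable, $\E^\Q[\Xi_T]=1$, and $D^{\beta(\Zc)}$ is a martingale. Under $\P^{\beta(\Zc)}$ the bounded process $Y$ has drift $a\ge0$, so $\E_t^{\beta(\Zc)}\int_t^Ta_s\,ds\le2M$. It remains to note that $|\beta(\Zc)|^2\le2L^2+4H$.

(iii) Put $\varrho=\varrho(\beta',\beta(0))\le L+|\beta'|$. By \eqref{eq:reg} and \eqref{eq:elem},
\[
f(\Zc)-\langle\beta',\Zc\rangle\ge\langle\beta(0),\Zc\rangle-\langle\beta',\Zc\rangle\ge-2M\varrho^2-2\varrho\|\Zc\|_{\beta'} .
\]
As $0\le M-Y\le2M$, the $\P^{\beta'}$-drift of $(M-Y)^2$ satisfies
\[
2(M-Y)\big(f(\Zc)-\langle\beta',\Zc\rangle\big)+\|\Zc\|_{\beta'}^2\ge\tfrac12\|\Zc\|_{\beta'}^2-c\varrho^2 .
\]
The first estimate follows by localization, since $\|\Zc\|\le\|\Zc\|_{\beta'}+2M|\beta'|$. For $\beta'=(0,1)$, it says that $A=\int_0^\cdot\|\Zc\|^2ds$ satisfies $\E_t[A_T-A_t]\le c$. Hence $\E[A_T^2]=2\E\int_0^T(A_T-A_t)dA_t\le2c^2$.
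\end{proof}

\begin{Lemma}\label{lem:comp}
Let $f$ and $f'$ be regular, and let $(Y,\Zc)$ and $(Y',\Zc')$ solve $(F,f)$ and $(F,f')$. If $\beta$ is the kernel of $f$, then
\[
Y_t-Y'_t\le\E_t^{\beta(\Zc)}\int_t^T(f-f')(\Zc'_s)ds .
\]
\end{Lemma}

\begin{proof}
Under $\P^{\beta(\Zc)}$, the process $Y-Y'+\int(f-f')(\Zc')ds$ has drift
$f(\Zc')-f(\Zc)-\langle\beta(\Zc),\Zc'-\Zc\rangle\ge0$.
By \eqref{eq:growth} and Lemma \ref{lem:apriori}, it is dominated by an integrable random variable. It is therefore a submartingale.
\end{proof}

\subsection{Existence and uniqueness}

\begin{Theorem}\label{thm:exist}
If $f$ is regular and $F$ is a bounded claim, the BSDE $(F,f)$ has a unique solution. It belongs to $S^2\times L^2(W)\times L^2(\tilde N)$.
\end{Theorem}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:comp}, and integrability from Lemma \ref{lem:apriori}. For $F=0$ the pair $(0,0)$ is a solution. It is thus enough to show that if $(F,f)$ has a solution $(Y,\Zc)$ and $\|\xi\|_\infty\le1/160$, then $(F+\xi,f)$ has a solution.

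Put $\beta_t=\beta(\Zc_t)$ and work under $\P^\beta$. The function
\[
G_t(\zeta)=f(\Zc_t+\zeta)-f(\Zc_t)-\langle\beta_t,\zeta\rangle
\]
is convex, because \eqref{eq:reg} makes $f$ a supremum of affine functions. It satisfies $0\le G_t(\zeta)\le2\|\zeta\|_{\beta_t}^2$ when $|u|\le1$. Consider the Banach space of integrands $\Zc'$ for which the norm
\[
[\Zc']=\max\Big(\|U'\|_\infty,\ \sup_t\Big\|\E^\beta_t\int_t^T\|\Zc'_s\|^2_{\beta_s}ds\Big\|_\infty^{1/2}\Big)
\]
is finite.

We first record a linear estimate. Let $|\xi'|\le a'$, and let $k$ satisfy $\E^\beta_t\int_t^T|k_s|ds\le a$ for all $t$. The process $Y''_t=\E_t^\beta[\xi'+\int_t^Tk_sds]$ is bounded by $a+a'$. Let $\Zc''$ represent its martingale part under $\P^\beta$. Then $|U''|\le2(a+a')$, and It\^o's formula for $(Y'')^2$ gives $\E^\beta_t\int_t^T\|\Zc''\|_\beta^2ds\le a'^2+2a(a+a')$. So $\Zc''$ is an integrand by \eqref{eq:elem}, and
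\begin{equation}\label{eq:lin}
[\Zc'']\le2(a+a').
\end{equation}

Let $\Phi(\Zc')$ be the integrand obtained with $\xi'=\xi$ and $k=G(\Zc')$, and let $r=1/40$. If $[\Zc']\le r$, then $[\Phi(\Zc')]\le2(2r^2+r/4)\le r$. Take $\Zc^1\ne\Zc^2$ in this ball and put $\delta=[\Zc^1-\Zc^2]/(2r)\in(0,1]$. Since $G$ is convex and nonnegative,
\[
G(\Zc^1)-G(\Zc^2)\le\delta\,G\big(\Zc^2+(\Zc^1-\Zc^2)/\delta\big).
\]
The argument on the right has norm at most $3r\le1$, and the same holds with the indices exchanged. We may thus apply \eqref{eq:lin} with $a'=0$ and $a=36\,\delta r^2$, which gives
\[
[\Phi(\Zc^1)-\Phi(\Zc^2)]\le36r\,[\Zc^1-\Zc^2]=\tfrac9{10}[\Zc^1-\Zc^2].
\]
So $\Phi$ has a fixed point $\Zc'$, with an associated bounded process $Y'$. Under $\P$, this process has the form \eqref{eq:form} with $k=G(\Zc')+\langle\beta,\Zc'\rangle=f(\Zc+\Zc')-f(\Zc)$. Hence $(Y+Y',\Zc+\Zc')$ solves $(F+\xi,f)$.
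\end{proof}

\subsection{Stability and a converse estimate}

\begin{Proposition}\label{prop:stab}
Let $f_n$ and $f$ be regular, with kernels $\beta_n$ and $\beta$. Suppose that $f_n(\zeta)\to f(\zeta)$ and $\varrho(\beta_n(\zeta),\beta(\zeta))\to0$ for every $\zeta\in\Db$. Then the solutions $(Y^n,\Zc^n)$ of $(F,f_n)$ converge in $S^2\times L^2(W)\times L^2(\tilde N)$ to the solution $(Y,\Zc)$ of $(F,f)$. Moreover $\varrho(\beta_n(\Zc^n),\beta(\Zc))\to0$ in $L^2(dt\otimes\P)$.
\end{Proposition}

\begin{proof}
The sequence $|\beta_n(0)|$ is bounded, so \eqref{eq:growth} and Lemma \ref{lem:apriori} hold uniformly in $n$. Put $M=\|F\|_\infty$ and
\[
\bar Y=Y^n-Y,\quad\bar\Zc=\Zc^n-\Zc,\quad\beta_t=\beta(\Zc_t),\quad\beta^n_t=\beta_n(\Zc_t),\quad\varrho_n=\varrho(\beta^n,\beta).
\]
Both kernels are evaluated at the limit integrand $\Zc$. By dominated convergence, $\varrho_n\to0$ in $L^2(dt\otimes\P)$ and $f_n(\Zc)\to f(\Zc)$ in $L^1(dt\otimes\P)$.

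\emph{Step 1: the error term.} The $\P^\beta$-drift of $\bar Y$ is $-k^n$, where $k^n=f_n(\Zc^n)-f(\Zc)-\langle\beta,\bar\Zc\rangle$. By \eqref{eq:reg} for $f_n$ at $\Zc$,
\begin{equation}\label{eq:sand}
-r^n\le k^n\le q_\beta(\bar\Zc)+r^n,
\end{equation}
where
\[
r^n=|f_n(\Zc)-f(\Zc)|+|\langle\beta^n,\bar\Zc\rangle-\langle\beta,\bar\Zc\rangle|+|q_{\beta^n}(\bar\Zc)-q_\beta(\bar\Zc)| .
\]
We have $h(\bar U)\le c|\bar U|$, so by \eqref{eq:elem} the last two terms are at most $c(\varrho_n^2+\varrho_n\|\bar\Zc\|_\beta)$. Also $\|\bar\Zc\|_\beta\le c(1+\|\Zc\|+\|\Zc^n\|)$, which is bounded in $L^2(dt\otimes\P)$. Hence $A^n=\int_0^\cdot r^n_sds$ satisfies $\E[A^n_T]\to0$.

\emph{Step 2: convergence of $Y^n$.} Fix $\eps>0$. Put $\Omega_n=\{A^n_T\ge\eps\}$, $m^n_t=\P^\beta(\Omega_n|\Fc_t)$ and $\tau=\inf\{t:A^n_t\ge\eps\}\wedge T$. By \eqref{eq:sand}, on $[0,\tau]$ the bounded processes $\bar Y-A^n$ and $e^{\bar Y+A^n}$ are a $\P^\beta$-supermartingale and a $\P^\beta$-submartingale. Outside $\Omega_n$ we have $\tau=T$ and $\bar Y_\tau=0$. So, for $t\le\tau$,
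\[
-\eps-2Mm^n_t\le\bar Y_t\le\eps+\log(1+e^{2M}m^n_t).
\]
The measure $\P^\beta$ is equivalent to $\P$ and does not depend on $n$. Thus $\P^\beta(\Omega_n)\to0$, and $\sup_tm^n_t\to0$ in probability by Doob's inequality. As $\eps$ is arbitrary, $\sup_t|\bar Y_t|\to0$ in probability. Since $|\bar Y|\le2M$, the convergence holds in $L^2(\P)$.

\emph{Step 3: convergence of $\Zc^n$.} It\^o's formula under $\P$ gives
\[
\E\int_0^T\|\bar\Zc\|^2dt\le2\E\Big[\sup_t|\bar Y_t|\int_0^T|f_n(\Zc^n)-f(\Zc)|dt\Big].
\]
The last integral is bounded in $L^2(\P)$ by \eqref{eq:growth} and Lemma \ref{lem:apriori}(iii). So the right side tends to $0$.

\emph{Step 4: convergence of the kernels.} By Lemma \ref{lem:ent} and \eqref{eq:elem},
\[
\varrho(\beta_n(\Zc^n),\beta)\le\varrho_n+c\|\bar\Zc\|_{\beta^n}\le c(\varrho_n+\|\bar\Zc\|_\beta).
\]
Writing $\beta=(\theta,\ell)$, we have $\|\bar\Zc\|_\beta^2\le4\|\bar\Zc\|^2+\int_{\{\ell>4\}}\bar U^2\ell\,d\nu$. The measure $\1_{\{\ell>4\}}\ell\,\nu$ is finite and $|\bar U|\le4M$. By Step 3 and bounded convergence along subsequences, $\|\bar\Zc\|_\beta\to0$ in $dt\otimes\P$-measure. Its square is at most $c(1+\|\Zc\|^2+\|\Zc^n\|^2)$, which is uniformly integrable by Step 3. The convergence therefore holds in $L^2$.
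\end{proof}

The last lemma shows that a difference between two drivers is detected by a bounded claim.

\begin{Lemma}\label{lem:test}
Let $f$ and $f'$ be regular, with $|\beta(0)|,|\beta'(0)|\le L$. Let $\zeta\in\Db$ satisfy $|u|\le1/2$ and $\|\zeta\|\le L$. There is a claim with $|F|\le1$ such that the solutions of $(F,f)$ and $(F,f')$ satisfy
\[
|f(\zeta)-f'(\zeta)|\le c\,|Y_0-Y'_0| .
\]
\end{Lemma}

\begin{proof}
By symmetry, assume that $f(\zeta)\ge f'(\zeta)$. Define
\[
y_t=-tf'(\zeta)+z\cdot W_t+\int_0^t\!\!\int_Eu\,d\tilde N,\qquad\tau=\inf\{t:|y_t|\ge1/2\}\wedge T,\qquad F=y_\tau .
\]
Then $|F|\le1$. Since $f'(0)=0$, the pair $(y_{\cdot\wedge\tau},\zeta\1_{[0,\tau]})$ solves $(F,f')$, so $Y_0'=0$. Since $F$ is $\Fc_\tau$-measurable, Lemma \ref{lem:apriori}(i) gives $Y_\tau=F$.

Let $\beta$ be the constant kernel $\beta(\zeta)$. By \eqref{eq:reg}, the $\P^\beta$-drift of $Y-y$ is at most $f'(\zeta)-f(\zeta)$. This process is bounded on $[0,\tau]$ and vanishes at $\tau$. Hence
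\[
Y_0\ge\big(f(\zeta)-f'(\zeta)\big)\E^\beta[\tau].
\]
By \eqref{eq:elem} and \eqref{eq:growth}, the $\P^\beta$-drift of $y^2$ is at most $c$ on $[0,\tau]$. So $\P^\beta(\tau<T)\le4\E^\beta[y_\tau^2]\le4c\,\E^\beta[\tau]$. Also $\P^\beta(\tau=T)\le\E^\beta[\tau]/T$. Adding these two bounds gives $\E^\beta[\tau]\ge(4c+1/T)^{-1}$.
\end{proof}

\end{document}
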